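# The Price of Balancing Error Rates in Positive-Unlabeled Learning: Minimax Rates and a Sharp Factor of 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive and Unlabeled (PU) learning trains a binary classifier without labeled negatives. Li et al. proposed DC-PU, which equates the two estimated class-wise risks, and stated an estimation error bound of order $n^{-1/2}$, where $n$ is the smaller sample size. We show that this bound needs a different comparator, the risk $\theta$ of the best balanced classifier, and that the equality constraint is suboptimal even against that comparator. We replace the equality by a median constraint and bound both class-wise risks and their gap. For VC dimension $d$, a fixed class prior, and $n_p\le n_u$ positive and unlabeled samples, the resulting learner attains the minimax excess error, which we prove is of order

$$\sqrt{\theta\gamma}+\gamma+\min\{\theta,n_u^{-1/2}\},\qquad \gamma=\frac{d}{n_p}\log\frac{e}{\max\{\theta,d/n_p\}}.$$

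The last term is the price of balancing without labeled negatives. When $\gamma\ll\theta\ll n_u^{-1/2}$, both error rates of our learner are at most $(4/3+o(1))\theta$, and no learner can guarantee a smaller factor.

## 1 Introduction

In **P**ositive and **U**nlabeled (**PU**) learning, a classifier is trained from a sample of the positive class and a sample of the whole population. If the class prior is known, the negative-class risk can be estimated from these two samples. This gives the unbiased estimator uPU [2] and its non-negative correction nnPU [3].

Li et al. [1] observed that nnPU often treats the two classes unequally. Their method, DC-PU, requires the two estimated class-wise risks to agree. Their main theorem states an $n^{-1/2}$ bound on the overall excess risk. It does not control the class-wise risks separately, and it comes with no lower bound.

We ask **how well a balanced classifier can be learned from PU data**. The answer turns on the random number of positives hidden in the unlabeled sample. That number adds a common offset, of order $n_u^{-1/2}$, to the estimated negative-class risks of all accurate classifiers. The offset cancels when two classifiers are compared. It remains when the two class-wise risks of one classifier are compared, as balancing requires.

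Our **M**edian-**C**onstrained learner, **MC-PU**, combines both kinds of comparison. The contributions are the following.

- We give a counterexample to the bound of [1] as stated. We also show that the equality constraint forces risk of order $n_u^{-1/2}$ on a noiseless problem.
- We bound both class-wise risks of MC-PU and their gap. The bounds cover the setting of [1], drop its separability condition, and give fast rates for symmetric losses.
- We prove that the factor $4/3$ is optimal, as is a curve of trade-offs between the two classes. We also prove a minimax lower bound, which matches the upper bound including its logarithm when the prior is bounded away from zero and $n_p\le n_u$.

## 2 Preliminaries and Analysis

This section fixes notation and then examines DC-PU on two small examples.

### 2.1 Preliminaries of PU learning

**Problem setup** Let $P$ and $N$ be the class-conditional distributions. The prior $\pi\in(0,1)$ is known, $\bar\pi=1-\pi$, and $U=\pi P+\bar\pi N$. We observe independent samples $\mathcal D_p=(\mathbf x_i^p)\sim P^{n_p}$ and $\mathcal D_u=(\mathbf x_j^u)\sim U^{n_u}$, and put $n=\min\{n_p,n_u\}$. Throughout, $\delta\in(0,1/2]$, the letters $c,C$ denote positive universal constants, and the usual measurability conditions are assumed.

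Let $\mathcal G$ be a hypothesis class and $\ell$ a loss scaled to $[0,1]$. The loss is *symmetric* if $\ell(t,+1)+\ell(t,-1)=1$, as are the zero-one, ramp and sigmoid losses.

Exact balance may require randomization. Let $\bar{\mathcal G}$ consist of $\mathcal G$ and the constant rules $\oplus$ (always positive) and $\ominus$ (always negative), which are charged the zero-one loss. Let $\mathcal F$ be the set of finite mixtures of $\bar{\mathcal G}$. For $f\in\mathcal F$, let $\ell_f^\pm(\mathbf x)$ be its expected loss at $\mathbf x$ against the label $\pm1$. Define

$$A(f)=\mathbb E_P\,\ell_f^+,\qquad B(f)=\mathbb E_N\,\ell_f^-,$$

$$R=\pi A+\bar\pi B,\qquad M=\max\{A,B\},\qquad \mathrm{GAP}=|A-B|.$$

Under the zero-one loss, $A$ and $B$ are the false negative and false positive rates. The *optimal balanced risk* is

$$\theta=\inf\{R(f):f\in\mathcal F,\ A(f)=B(f)\}=\inf_{f\in\mathcal F}M(f)\le\tfrac12. \tag{1}$$

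The two infima agree because mixing with a constant rule equalizes $A$ and $B$ without increasing $M$.

**Risk estimators** The unbiased estimators of $A$ and $B$ are

$$\widehat A(f)=\frac1{n_p}\sum_i\ell_f^+(\mathbf x_i^p),\qquad \widehat B(f)=\frac1{\bar\pi}\Big(\frac1{n_u}\sum_j\ell_f^-(\mathbf x_j^u)-\frac\pi{n_p}\sum_i\ell_f^-(\mathbf x_i^p)\Big).$$

DC-PU, in the form analyzed in [1], minimizes $\pi\widehat A+\bar\pi\max\{\widehat A,\widehat B\}$ subject to $\widehat A=\widehat B$.

For the analysis, let $Y_j\in\{0,1\}$ indicate that $\mathbf x_j^u$ is positive, and let $\widehat\pi$ be the mean of the $Y_j$. We use two unobserved quantities, the *offset* and the *in-sample negative risk*:

$$\xi=\frac{\widehat\pi-\pi}{\bar\pi},\qquad \widetilde B(f)=\frac1{\bar\pi n_u}\sum_j(1-Y_j)\ell_f^-(\mathbf x_j^u)\ \ge0.$$

### 2.2 Two Observations on DC-PU

Let $g^*$ minimize $R$ over $\mathcal G$, and let $\pi'=\max\{\pi,\bar\pi\}$. Let $\mathfrak R_p$ and $\mathfrak R_u$ be the Rademacher complexities of $\mathcal G$ for the two samples. Theorem 3.3 of [1] considers an $L_\ell$-Lipschitz loss and a bounded class, closed under negation, with $\inf_{\mathcal G}B\ge\alpha>0$ and $\sup_{\mathcal G}\widehat A\le\beta$. It states that, with probability at least $1-\delta$,

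$$R(\widehat g_{\text{DC-PU}})-R(g^*)\le16L_\ell\mathfrak R_p+8L_\ell\mathfrak R_u+\sqrt{2\log\tfrac1\delta}\Big(\frac{2\pi}{\sqrt{n_p}}+\frac1{\sqrt{n_u}}\Big)+2\pi'\Delta, \tag{2}$$

where $\Delta=\exp\big(-2\bar\pi^2(\alpha-\beta)^2/(\pi^2/n_p+1/n_u)\big)$.

**The comparator must be balanced** Let $\mathcal G$ be the constants in $[-1/2,1/2]$, let $\pi=1/4$, and use the ramp loss, which equals $(1-ty)/2$ for $|t|\le1$. The assumptions hold with $\alpha=1/4$ and $\beta=3/4$, so the right side of Eq.(2) tends to zero.

Here $\widehat A=A=(1-g)/2$ and $\widehat B=B=(1+g)/2$, so DC-PU returns $g=0$. Its excess risk is $R(0)-R(-1/2)=1/8$ at every sample size. The proof of Eq.(2) uses optimality against $g^*$, which need not satisfy the constraint. We therefore compare with $\theta$.

**The equality constraint loses accuracy** Let $\pi=1/2$, let $P$ and $N$ be distinct point masses, and take all four binary classifiers with the zero-one loss. Then $\theta=0$, $\widehat A=A$, and $\widehat B=B+\xi(1-A-B)$. Every $f\in\mathcal F$ with $\widehat A=\widehat B$ satisfies

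$$A+B\ge|A-B|\ge|\xi|(1-A-B).$$

Since $|\xi|\le1$, we get $R(f)\ge|\xi|/4$. This is of order $n_u^{-1/2}$ with constant probability. The learner below has risk $O(\log n/n)$ on this problem.

## 3 Optimal Balancing of Error Rates in PU Learning

We now define MC-PU and state its guarantees, followed by the lower bounds.

### 3.1 The MC-PU Estimator

MC-PU uses a bound on the sampling error that remains after the offset is removed. A *modulus* is a function $\phi:[0,\infty)\to(0,\infty)$ such that $\phi^2$ is concave, nondecreasing and $\phi(0)$-Lipschitz. Every positive constant is a modulus. A modulus is *valid* if, with probability at least $1-\delta/2$, all $f\in\mathcal F$ satisfy

$$|\widehat A-A|\le\phi(A),\qquad \bar\pi|\widehat B-\xi-\widetilde B|\le\phi(A),\qquad \bar\pi|\widetilde B-B|\le\phi(\bar\pi B). \tag{3}$$

Fix a valid modulus and a parameter $\lambda\in[1/3,1]$. Set

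$$w(t)=\frac{2\phi(t)}{\bar\pi},\qquad \sigma=\sqrt{\frac{2\pi\log(4/\delta)}{\bar\pi n_u}}+\frac{\log(4/\delta)}{\bar\pi n_u}.$$

The empirical trade-off curve and its reference level are

$$\widehat\psi(t)=\min\{\widehat B(f):f\in\mathcal F,\ \widehat A(f)\le t\},\qquad \widehat m=\min_{s\ge0}\{\widehat\psi(s)+\lambda s+w(s)\}. \tag{4}$$

The *median constraint* on $t\ge0$ is

$$\widehat\psi(t)-w(t)\le\operatorname{med}\{t-\sigma,\ \widehat m,\ t+\sigma\}. \tag{5}$$

Comparing $\widehat\psi(t)$ with $\widehat m$ cancels the offset, because both contain it. The other two entries of the median keep the solution close to empirical balance. With $w=0$ and $\sigma=0$, the smallest feasible $t$ would be the value of DC-PU over $\mathcal F$.

**Algorithm 1** MC-PU

**Input:** $\mathcal D_p$, $\mathcal D_u$, $\pi$, $\delta$, $\phi$, $\lambda$.
**Output:** A classifier $\widehat f\in\mathcal F$.

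1. Compute $\widehat\psi$ and $\widehat m$ by Eq.(4).
2. Find the smallest $\widehat t\ge0$ that satisfies Eq.(5).
3. Return a minimizer $\widehat f$ in the definition of $\widehat\psi(\widehat t)$.

So that minimizers exist, we assume that the bounded convex set $\{(\widehat A(f),\widehat B(f)):f\in\mathcal F\}$ is closed. This is automatic for binary classifiers. Then $\widehat\psi$ is finite, convex, nonincreasing and continuous on $[0,\infty)$. All large $t$ satisfy Eq.(5), so $\widehat t$ exists. The output lies on the boundary of this planar set, so it can be taken to be a mixture of two rules.

### 3.2 Theoretical Analysis

We first supply valid moduli. Proofs of all statements are in Appendix A.

Consider three classes indexed by $g\in\bar{\mathcal G}$: the class $\{\ell_g^+\}$ on $\mathcal D_p$, and the classes $\{Y\ell_g^+\}$ and $\{(1-Y)\ell_g^-\}$ on $\mathcal D_u$ with its hidden labels. Restrict each class to its functions of mean at most $r$. Let $\mathfrak R(r)$ be the largest of the three resulting expected Rademacher complexities.

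**Lemma 3.1.**

*(a) For any $L_\ell$-Lipschitz loss, the constant $\phi=2L_\ell(\mathfrak R_p+\mathfrak R_u)+\sqrt{2\log(20/\delta)/n}$ is valid.*

*(b) For a symmetric loss, a modulus is valid if, for all $r\in[\phi(0),1]$,*

$$\phi(r)\ge36\Big(\mathfrak R(r)+\sqrt{\frac rn\log\frac{\log(e/r)}\delta}\Big).$$

*(c) For the zero-one loss and VC dimension at most $d$, where $1\le d\le n$, there is a valid modulus depending only on $(d,n,\delta)$ such that, for $r\in[0,1]$,*

$$\phi(r)\le C(\sqrt{r\gamma_r}+\gamma_r),\qquad \gamma_r=\frac1n\Big(d\log\frac e{\max\{r,d/n\}}+\log\frac1\delta\Big).$$

Our main upper bound evaluates the modulus at $\theta$, although the learner does not know $\theta$.

**Theorem 3.2.** *Let $\phi$ be valid, $\rho=\phi(\theta)$, $\lambda\in[1/3,1]$ and $\mu=(1-\lambda)^2/(4\lambda)$. With probability at least $1-\delta$, MC-PU satisfies*

$$A(\widehat f)\le\theta+\min\{\mu\theta,2\sigma\}+6\rho, \tag{6}$$

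$$B(\widehat f)\le\theta+\min\{\lambda\theta,2\sigma\}+24\rho/\bar\pi, \tag{7}$$

$$\mathrm{GAP}(\widehat f)\le2\min\{\theta,\sigma\}+24\rho/\bar\pi. \tag{8}$$

To compare with Eq.(2), take $\lambda=1$, so that $\mu=0$. Since $\theta\le M(g^*)\le R(g^*)+\pi'\,\mathrm{GAP}(g^*)$, we obtain

$$R(\widehat f)-R(g^*)\le\pi'\,\mathrm{GAP}(g^*)+\bar\pi\min\{\theta,2\sigma\}+30\rho.$$

If $g^*$ is balanced, Lemma 3.1(a) gives the order in $n_p,n_u$ claimed in Eq.(2). The constants are larger, but there is no term $\Delta$ and no assumption involving $\alpha$, $\beta$ or negation. Parts (b) and (c) give faster rates when $\theta$ is small.

Taking $\lambda=1/3$ gives $\mu=1/3$, and hence

$$M(\widehat f)\le\theta+\min\{\theta/3,2\sigma\}+24\rho/\bar\pi. \tag{9}$$

The next theorem shows that the pair $(\mu,\lambda)$ is optimal. Both lower bounds use the zero-one loss and allow the learner to output any randomized classifier. Put $\sigma_0=\sqrt{\pi/(\bar\pi n_u)}$.

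**Theorem 3.3.** *Let $\lambda\in[1/3,1)$, $\mu=(1-\lambda)^2/(4\lambda)$, $k=2\lambda/(1-\lambda)$ and $0<s\le\min\{1/(2k),\sigma_0/4\}$. There are a class of two classifiers and two problems with prior $\pi$, whose optimal balanced risks are $\theta_0=ks/(1+k)$ and $\theta_1=s$, such that for every $n_p$ and every learner*

$$\max\Big\{\Pr\nolimits_0\big[A(\widehat f)\ge(1+\mu)\theta_0\big],\ \Pr\nolimits_1\big[B(\widehat f)\ge(1+\lambda)\theta_1\big]\Big\}\ge\frac38.$$

For example, fix $d$, $\pi$ and $\delta$, and let $n_p=n_u=n$. If $\log n/n\ll\theta\ll n^{-1/2}$, then $\rho=o(\theta)$, and Eq.(9) gives $M(\widehat f)\le(4/3+o(1))\theta$. Theorem 3.3 with $\lambda=1/3$ rules out every smaller factor, even with unlimited positive data.

We next determine the rate over the whole range of $\theta$. Say that $\epsilon$ is achievable for a class if some learner has $M(\widehat f)\le\theta+\epsilon$ with probability at least $2/3$ on every problem with prior $\pi$ and $\theta\le\vartheta$. Let $\mathcal E$ be the infimum of the $\epsilon$ that are achievable for every class of VC dimension at most $d$.

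**Theorem 3.4.** *Let $d\ge1$, $\pi\in(0,1)$, $\vartheta\in[0,1/2]$ and $n\ge Cd/\bar\pi^2$. Put $\gamma=\frac dn\log\frac e{\max\{\vartheta,d/n\}}$. Then*

$$\mathcal E\le C\Big[\min\{\vartheta,\sigma_0\}+\frac{\sqrt{\vartheta\gamma}+\gamma}{\bar\pi}\Big], \tag{10}$$

$$\mathcal E\ge c\Big[\min\{\vartheta,\sigma_0\}+\frac{\sqrt{\vartheta d/n}+d/n}{\bar\pi}+\frac{\pi\big(\sqrt{\vartheta\gamma}+\gamma\,\mathbb I(n_p\le n_u)\big)}{\bar\pi}\Big]. \tag{11}$$

*MC-PU attains Eq.(10) without knowing $\vartheta$.*

The two bounds always agree up to the logarithm in $\gamma$. They agree up to constants if $\pi$ is bounded away from zero and either $n_p\le n_u$ or $\vartheta\ge\gamma$.

For fixed $d$ and $\pi$, and $n_p=n_u=n$, there are thus three regimes:

| Optimal balanced risk | Minimax excess error |
|---|---|
| $\vartheta\lesssim\log n/n$ | $\log n/n$ |
| $\log n/n\lesssim\vartheta\lesssim n^{-1/2}$ | $\vartheta$ |
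| $\vartheta\gtrsim n^{-1/2}$ | $n^{-1/2}$ |

## 4 Related Works

Most PU theory concerns the overall risk. Bounds of order $n^{-1/2}$ are known for uPU and nnPU [2, 3, 4]. Liu et al. [5] give a fast rate in the realizable case, and Mansouri and Ben-David [6] give lower bounds in the realizable and agnostic cases. Coudray et al. [7] obtain fast rates under a margin condition in the one-sample setting. None of these works imposes balance. Our problem comes from Li et al. [1].

The closest work on class-wise errors is by Blanchard, Lee and Scott [8], who reduce semi-supervised novelty detection to Neyman–Pearson classification. The inner problem in Eq.(4) is of their type. Their level $t$ is supplied by the user, while ours must be learned, which causes the term $\min\{\theta,\sigma\}$. Scott, Blanchard and Handy [9] prove consistency for the criterion $M$ under mutual contamination. The pair of problems in Theorem 3.3 is a finite-sample variant of the non-identifiability of mixture proportions studied in [8, 9].

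Menon et al. [10] show that the average of the two error rates can be optimized from corrupted labels without knowing the corruption rates. Our reference level uses a related invariance of linear objectives. Hanashiro, Shetty and Jaillet [11] show that testing error levels can obstruct fast rates in multi-distribution learning, where each distribution receives its own classifier.

For ordinary supervised classification with optimal risk $L^*$, Mathiasen, Qian and Zhivotovskiy [12] attain the optimal rate $\sqrt{L^*d/n}+d/n$. Theorem 3.4 shows that balanced PU learning requires both a logarithm and an additional term. At $\vartheta=0$, the logarithm is a coupon-collector effect, a familiar device that also appears in multi-group learning [13]. Lemma 3.1 applies standard empirical process tools [14, 15, 16, 17]. To our knowledge, the median constraint, the minimax rate for balancing and the factor $4/3$ are new.

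## 5 Conclusion

The unknown number of positives in the unlabeled sample limits how well the two error rates can be balanced. MC-PU pays the smaller of a constant multiple of this fluctuation and one third of the optimal balanced risk, in addition to a localized complexity term. Our lower bounds show that both terms are necessary and that the fraction one third is exact.

## A Proof of Theorems

Every modulus is concave and has the following two properties, for $r,s,b\ge0$ and $a\ge1$:

$$r\le s+\phi(r)\ \Longrightarrow\ \phi(r)\le2\phi(s), \tag{12}$$

$$\phi\big(ar+b\phi(r)\big)\le\sqrt{a+b}\,\phi(r). \tag{13}$$

For Eq.(12), monotonicity and the Lipschitz condition give $\phi(r)^2\le\phi(s)^2+\phi(s)\phi(r)$. For Eq.(13), concavity gives $\phi(ar)^2\le a\phi(r)^2$, and increasing the argument by $b\phi(r)$ adds at most $b\phi(r)^2$.

### A.1 Proof of Lemma 3.1

We use three published facts. Let $\mathcal Z$ be a class of $[0,1]$-valued functions, with expected Rademacher complexity $\mathfrak R(\mathcal Z)$ on $n'$ independent, identically distributed points. A *one-sided deviation* is the supremum over $\mathcal Z$ of the empirical mean minus the true mean, or of the reverse difference.

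- **(F1)** With probability at least $1-e^{-x}$, a one-sided deviation is at most $2\mathfrak R(\mathcal Z)+\sqrt{x/(2n')}$. Applying $L$-Lipschitz maps, possibly different at each point, multiplies a Rademacher complexity by at most $L$ [14, Theorem 3.3 and Lemma 5.7].
- **(F2)** If all variances are at most $r$, then with probability at least $1-e^{-x}$ a one-sided deviation is at most $4\mathfrak R(\mathcal Z)+\sqrt{2rx/n'}+4x/(3n')$ [15, Theorem 2.1].
- **(F3)** If $\mathcal Z$ is binary, with VC dimension at most $v\ge1$ and all means at most $r\in(0,1]$, then $\mathfrak R(\mathcal Z)\le C\big(\sqrt{rv\log(e/r)/n'}+v\log(e/r)/n'\big)$. This is [16, Theorem 3.1] with the covering bound of [17].

The definitions give

$$\bar\pi(\widehat B-\xi-\widetilde B)=\frac\pi{n_p}\sum_i\big(1-\ell_f^-(\mathbf x_i^p)\big)-\frac1{n_u}\sum_jY_j\big(1-\ell_f^-(\mathbf x_j^u)\big). \tag{14}$$

The two terms on the right have the same mean.

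**Part (a).** For $g\in\mathcal G$, apply (F1) in both directions to $\{\ell_g^+\}$ and $\{1-\ell_g^-\}$ on $\mathcal D_p$, and to $\{Y(1-\ell_g^-)\}$ and $\{(1-Y)\ell_g^-\}$ on $\mathcal D_u$. Each function is an $L_\ell$-Lipschitz function of $g(\mathbf x)$.

For the constant rules, the deviations are $0$ or $\pm(\widehat\pi-\pi)$, and Hoeffding's inequality applies. Use $x=\log(20/\delta)$ for these ten one-sided events. A union bound and Eq.(14) give Eq.(3) on $\bar{\mathcal G}$. Averaging extends it to $\mathcal F$.

**Part (b).** If $\phi(0)\ge1$, Eq.(3) always holds. Otherwise, let $r_j=2^{-j}$ for those $j\ge0$ with $r_j\ge\phi(0)$. Put

$$L_j=\log\frac{\log(e/r_j)}\delta,\qquad x_j=\log\frac{24(j+1)^2}\delta\le9L_j.$$

The hypothesis and the Lipschitz condition give $36^2r_jL_j/n\le\phi(r_j)^2\le2r_j^2$. Hence $x_j/n\le r_j$.

Apply (F2), in both directions, to the three classes restricted to mean at most $r_j$. Their variances are at most $r_j$. The total failure probability is at most $6\sum_je^{-x_j}\le\delta/2$. Outside the failure event, each deviation at level $j$ is at most

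$$4\mathfrak R(r_j)+9\sqrt{r_jL_j/n}\le\phi(r_j)/4.$$

For a function of mean $r$, take the smallest available $r_j\ge r$. Then $r_j\le2r+2\phi(r)$, so Eq.(13) bounds its deviation by $\phi(r)/2$. Jensen's inequality extends this bound to mixtures.

By symmetry of the loss, $1-\ell_f^-=\ell_f^+$. So Eq.(14) is at most $\pi\phi(A)/2+\phi(\pi A)/2\le\phi(A)$ in absolute value. The other two inequalities of Eq.(3) follow directly.

**Part (c).** For a large constant $C_1$, let

$$G(r)=\frac{C_1r}{n}\Big(d\log\frac er+\log\frac1\delta\Big)\quad(0<r\le1),$$

with $G(0)=0$ and $G(r)=G(1)$ for $r>1$. This function is concave and nondecreasing, so $G(r)/r$ is nonincreasing. Let $r_0>0$ be the unique solution of $G(r_0)=r_0^2$, and set $\phi(r)=\sqrt{G(r+r_0)}$. The slope of $\phi^2$ is at most $G(r_0)/r_0=r_0=\phi(0)$, so $\phi$ is a modulus.

The three classes have VC dimension at most $d+2$. For $r\in[r_0,1]$ we have $G(r)\le r^2$, and so $d\log(e/r)/n\le r$. Thus (F3) gives $\mathfrak R(r)\le C\sqrt{rd\log(e/r)/n}$. Since $\phi(r)^2\ge G(r)$, part (b) applies when $C_1$ is large.

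Finally, $d/n\le r_0\le\phi(r)$. Hence $r+r_0\ge\max\{r,d/n\}$, and monotonicity of $G(r)/r$ gives

$$\phi(r)^2\le C_1\gamma_r(r+r_0)\le C_1\gamma_r\big(r+\phi(r)\big).$$

Solving this quadratic inequality proves the claim. ∎

### A.2 Proof of Theorem 3.2

Bernstein's inequality gives $|\xi|\le\sigma$ with probability at least $1-\delta/2$. We work on the event where this and Eq.(3) hold.

Take $f^*$ with $M(f^*)\le\theta$. If the infimum is not attained, run the proof with any $\theta'>\theta$ and let $\theta'\downarrow\theta$. Write

$$\eta=\rho/\bar\pi,\quad t^*=\theta+\rho,\quad T=(1+\mu)t^*,\quad\Psi=\widehat\psi-\xi,\quad m=\widehat m-\xi.$$

Since $\mu\le1/3$, Eq.(13) gives $\phi(t)\le2\rho$ and $w(t)\le4\eta$ for all $t\le T$.

**Step 1: the shifted curve.** If $\widehat A(f)\le t$, then Eqs.(3) and (12) give $\phi(A(f))\le2\phi(t)$. Therefore

$$|A(f)-\widehat A(f)|\le2\phi(t),\qquad|\widehat B(f)-\xi-\widetilde B(f)|\le w(t). \tag{15}$$

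For $f^*$, Eq.(3) gives $\widehat A(f^*)\le t^*$ and $\widehat B(f^*)-\xi\le\theta+2\eta$. Using also $\widetilde B\ge0$, we obtain

$$\Psi(t)+w(t)\ge0\ \text{ for all }t\ge0,\qquad\Psi(t^*)\le\theta+2\eta\le t^*+w(t^*). \tag{16}$$

Eq.(5) reads $\Psi(t)-w(t)\le m_t$, where $m_t=\operatorname{med}\{t-\sigma-\xi,\,m,\,t+\sigma-\xi\}$. Since $|\xi|\le\sigma$,

$$\max\{t-2\sigma,\min\{t,m\}\}\le m_t\le\min\{t+2\sigma,\max\{t,m\}\}. \tag{17}$$

**Step 2: the positive-class risk.** We claim that, for every $s\ge0$,

$$\Psi(T)-w(T)\le\Psi(s)+w(s)+\lambda s. \tag{18}$$

For $s\le T$ this follows from monotonicity. For $s>T$, write $s=vt^*$ and $T=(1-q)t^*+qs$, where $q=\mu/(v-1)\in[0,1)$. The choice of $\mu$ gives

$$\lambda v(v-1)-(v-1-\mu)=\lambda\Big(v-\frac{1+\lambda}{2\lambda}\Big)^2\ge0,$$

which is equivalent to $(1-q)t^*\le\lambda s$. By convexity and Eq.(16),

$$\Psi(T)\le(1-q)t^*+w(t^*)+q\big(\Psi(s)+w(s)\big)\le\lambda s+w(T)+\Psi(s)+w(s).$$

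This proves Eq.(18). Minimizing over $s$ gives $\Psi(T)-w(T)\le m$.

By Eq.(16) and monotonicity, $\Psi(t)-w(t)\le t^*$ for all $t\ge t^*$. The lower bound in Eq.(17) now shows that both $T$ and $t^*+2\sigma$ satisfy Eq.(5). Hence

$$\widehat t\le\min\{T,t^*+2\sigma\}\le\theta+\min\{\mu\theta,2\sigma\}+\tfrac43\rho.$$

Eq.(15) gives $A(\widehat f)\le\widehat t+4\rho$, which proves Eq.(6).

**Step 3: the negative-class risk.** Let $b=\theta+\min\{\lambda\theta,2\sigma\}\le2\theta$. Taking $s=t^*$ in Eq.(4) gives $m\le(1+\lambda)\theta+7\eta$.

If $\widehat t\ge t^*$, then $\Psi(\widehat t)\le\theta+2\eta$. Otherwise, feasibility and the upper bound in Eq.(17) give

$$\Psi(\widehat t)\le4\eta+\min\{t^*+2\sigma,\max\{t^*,m\}\}\le b+11\eta.$$

In both cases, Eq.(15) yields $\widetilde B(\widehat f)\le b+15\eta$. By Eq.(3),

$$\bar\pi B(\widehat f)\le2\theta+15\rho+\phi(\bar\pi B(\widehat f)).$$

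Eqs.(12) and (13) then give $\phi(\bar\pi B(\widehat f))\le2\sqrt{17}\rho\le9\rho$. Thus $|B(\widehat f)-\widetilde B(\widehat f)|\le9\eta$, which proves Eq.(7).

**Step 4: the gap.** All risks in this step are evaluated at $\widehat f$. The preceding steps show that

$$|A-\widehat A|\le4\eta,\qquad|B-\widehat B|\le\sigma+13\eta. \tag{19}$$

If $\widehat t=0$, then $A-B\le A\le4\eta$. If $\widehat t>0$, minimality and continuity force equality in Eq.(5), so $\widehat B\ge\widehat t-\sigma\ge\widehat A-\sigma$. By Eq.(19), $A-B\le2\sigma+17\eta$ in both cases.

If $\widehat A=\widehat t$, Eq.(5) gives $\widehat B-\widehat A\le\sigma+4\eta$. If $\widehat A<\widehat t$, then $\widehat B\le0$, because otherwise mixing in a little of $\ominus$ would reduce $\widehat B$ while keeping $\widehat A\le\widehat t$. By Eq.(19), $B-A\le2\sigma+21\eta$ in both cases.

Finally, Eqs.(6) and (7) give $\mathrm{GAP}\le M\le2\theta+24\eta$. Together these bounds prove Eq.(8). ∎

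### A.3 Proof of Theorem 3.3

From now on, $f(x)$ denotes the probability that $f$ predicts positive at $x$, and $\delta_x$ denotes a point mass.

Take the domain $\{x_+,x_0,x_-\}$ and the two classifiers that are positive at $x_+$ and negative at $x_-$. For $k\ge1$, $0<s\le1/(2k)$ and $0<\kappa\le\min\{s,\sigma_0/4\}$, define problems $j=0,1$ by

$$P=(1-s)\delta_{x_+}+s\delta_{x_0},\qquad N_j=j\kappa\,\delta_{x_+}+ks\,\delta_{x_0}+(1-ks-j\kappa)\delta_{x_-}.$$

Since $k(1-s)\ge\kappa$, every randomized classifier satisfies

$$kA(f)+B_j(f)\ge ks+j\kappa. \tag{20}$$

Equality holds for mixtures of the two classifiers. One such mixture has $A=B_j$, because $\kappa\le s$. Hence $\theta_j=(ks+j\kappa)/(1+k)$.

The positive samples have the same law in both problems. For the unlabeled samples,

$$n_u\mathrm{KL}(U_1\|U_0)\le n_u\chi^2(U_1\|U_0)=n_u\bar\pi^2\kappa^2\Big(\frac1{\pi(1-s)}+\frac1{\bar\pi(1-ks)}\Big)\le\frac{2\kappa^2}{\sigma_0^2}\le\frac18.$$

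By Pinsker's inequality, the total variation distance between the data laws is at most $1/4$. So, for disjoint sets of outputs $E_0$ and $E_1$,

$$\min\{\Pr\nolimits_0(\widehat f\in E_0),\ \Pr\nolimits_1(\widehat f\in E_1)\}\le5/8. \tag{21}$$

Now take $\kappa=s$ and $k=2\lambda/(1-\lambda)$. The identities $\mu k^2=\lambda$ and $k^2+\lambda=(1+k)(k-\lambda)$ give

$$k(1+\mu)\theta_0+(1+\lambda)\theta_1=(k+1)s.$$

By Eq.(20), the sets $E_0=\{A<(1+\mu)\theta_0\}$ and $E_1=\{B_1<(1+\lambda)\theta_1\}$ are disjoint. Eq.(21) completes the proof. ∎

### A.4 Proof of Theorem 3.4

Eq.(10) follows from Eq.(9) and Lemma 3.1(c) with $\delta=1/3$, since $\phi(\theta)\le\phi(\vartheta)$ and $\sigma\le C(\sigma_0+\gamma/\bar\pi)$.

For Eq.(11), it suffices to bound $\mathcal E$ below by a constant times each nonzero summand. The quantity $\mathcal E$ is nondecreasing in $\vartheta$, and capping $\vartheta$ at a small constant reduces the right side by at most a constant factor. Since $n\ge Cd/\bar\pi^2$, we may therefore assume that $r=\max\{\vartheta,d/n\}$ is below a sufficiently small universal constant. Put $\Lambda=\log(e/r)$, so that $\gamma=d\Lambda/n$.

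**Step 1: the offset term.** Use the problems of Appendix A.3 with $k=1$, $s=\vartheta$ and $\kappa=\min\{\vartheta,\sigma_0/4\}$. Both have $\theta_j\le\vartheta$. By Eq.(20), every $f$ satisfies

$$(M_0(f)-\theta_0)+(M_1(f)-\theta_1)\ge A(f)+B_1(f)-s-\kappa/2\ge\kappa/2.$$

Applying Eq.(21) to $E_j=\{M_j-\theta_j<\kappa/4\}$ gives $\mathcal E\ge\kappa/4$.

**Step 2: a planted family.** Take the domain $\{x_+,x_-\}\cup([d]\times\mathbb N)$. For $z\in\mathbb N^d$, let $h_z$ be negative exactly at $x_-$ and at the *planted points* $(i,z_i)$. The class $\mathcal H=\{h_z\}$ has VC dimension $d$, since it has exactly one negative point in each block $\{i\}\times\mathbb N$.

For an integer $K\ge2$, put $\Omega=[d]\times[K]$ and draw $z$ uniformly from $[K]^d$. Let $V_z$ be the uniform distribution on the planted points.

For $u>0$, set $D=\vartheta+u$ if $n_p\le n_u$ (case P), and $D=\vartheta>0$ if $n_u<n_p$ (case U). Define

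$$\kappa=\frac\vartheta{(K-1)D}\le1,\qquad\varpi=\pi+\bar\pi\kappa\le1,\qquad\tau=\frac{\varpi u}{\bar\pi}.$$

Our choices below will satisfy $KD\le1$ and $2\vartheta+\tau\le1$, because $r$ is small. The distributions are as follows.

- $P_z$ puts mass $\vartheta/d$ on each planted point, $D/d$ on every other point of $\Omega$, and the rest on $x_+$.
- $N_z$ equals $\kappa P_z+\tau V_z$ on $\Omega$ and puts the rest on $x_-$.

We have $\kappa P_z(\Omega)=(1+\kappa)\vartheta$ and $A(h_z)=B(h_z)=\vartheta$. Every $f$ satisfies

$$B(f)\ge\kappa\big(P_z(\Omega)-A(f)\big)+\tau\,\mathbb E_{V_z}f.$$

It follows that $M(f)\ge\vartheta+\frac\tau2\mathbb E_{V_z}f$. In particular, $\theta=\vartheta$.

Call $f$ *successful* if $M(f)\le\vartheta+\tau/8$, and let $S=\{x\in\Omega:f(x)\le1/2\}$. Success implies $\mathbb E_{V_z}f\le1/4$, so $S$ contains at least $d/2$ planted points. Each non-planted point of $S$ contributes at least $D/(2d)$ to $A(f)$. So success also implies

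$$|S|\le qdK,\qquad q=\frac{3+\tau/(4D)}K.$$

For a fixed set of this size, the number of planted points in it is a sum of independent Bernoulli variables with mean at most $qd$. If $2eq<1$, Chernoff's bound shows that any fixed $f$ succeeds with probability at most $(2eq)^{d/2}$.

On $\Omega$ we have $U_z=\varpi(P_z+uV_z)$, and the masses outside $\Omega$ do not depend on $z$. Thus only $\mathcal D_p$ depends on $z$ in case P, and only $\mathcal D_u$ does in case U. Let $Q_z$ be the law of one point of that sample, and let $\bar Q=\mathbb E_zQ_z$.

In case P, a planted mass differs from the other masses in its block by $u/d$, and $\bar Q\ge D/(2d)$ on $\Omega$. In case U, the difference is $\varpi u/d$, and $\bar Q\ge\varpi D/d$ on $\Omega$. In both cases,

$$\mathrm{KL}(Q_z\|\bar Q)\le\chi^2(Q_z\|\bar Q)\le2u^2/D.$$

We now use Fano's argument. Compare the joint law of $z$ and the data with the law in which $Q_z$ is replaced by $\bar Q$. Under the latter, the output is independent of $z$. Data processing and the binary inequality $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ give, for every learner,

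$$\Pr(\text{success})\le\frac{2nu^2/D+\log2}{(d/2)\log(1/(2eq))}. \tag{22}$$

Whenever the right side is at most $1/2$, we conclude that $\mathcal E\ge\tau/8$.

**Step 3: the logarithmic terms.** Take

$$u=\frac{\sqrt{\vartheta\gamma}+\gamma\,\mathbb I(n_p\le n_u)}{128},\qquad K=\lfloor1/D\rfloor.$$

Then $u^2/D\le\gamma/64$. To check this, use $D\ge u$ in case P with $\vartheta<\gamma$, and $D\ge\vartheta$ otherwise.

Since $\sqrt{d/n}\le\bar\pi$, we have $u\le\bar\pi\Lambda\sqrt r$. Hence $\tau\le\Lambda\sqrt r$ and $D\le2\Lambda\sqrt r$, so

$$q\le6D+\tau/2\le13\Lambda\sqrt r.$$

For small $r$, this gives $\log(1/(2eq))\ge\Lambda/4$. The bound in Eq.(22) is then at most $1/4+8\log2/\Lambda\le1/2$. Since $\tau\ge\pi u/\bar\pi$, this proves the last fraction in Eq.(11).

**Step 4: the square-root term for small priors.** Suppose $\pi\le1/2$ and $\vartheta\ge d/n$. Take $u=\sqrt{\vartheta d/n}\le\vartheta$ and $K=\lceil8e^{13}\rceil$.

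Then $\tau\le2D$, $q\le4/K$ and $2nu^2/D\le2d$. The bound in Eq.(22) is at most $(2d+\log2)/(6d)\le1/2$. Also $\kappa\ge1/(2K)$, so $\tau\ge\kappa u\ge u/(2K)$. Thus $\mathcal E\ge c\sqrt{\vartheta d/n}$.

**Step 5: the linear term.** We use two noiseless families, each with $\theta=0$.

- If $n_u<n_p$, use the class $\mathcal H$. Set $\tau=d/(16\bar\pi n)$, $K=64+2(n_p+n_u)$ and $D=1/(K-1)$. Let $N_z=\tau V_z+(1-\tau)\delta_{x_-}$, and let $P_z$ put mass $D/d$ on each non-planted point of $\Omega$. We also give the learner the hidden labels of $\mathcal D_u$.
- If $n_p\le n_u$ and $\pi\le1/2$, use the class $-\mathcal H$. Set $\tau=d/(16n)$, $D=\pi\tau/\bar\pi$ and $K=1+\lfloor1/D\rfloor$. Let $P_z=\tau V_z+(1-\tau)\delta_{x_-}$. Let $N_z$ put mass $D/d$ on each non-planted point of $\Omega$ and the rest on $x_+$. Here $U_z$ does not depend on $z$.

In both families $\tau\le1/64$, $K\ge64$ and $KD\ge1$.

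Call a planted point *revealed* if it occurs in $\mathcal D_u$ in the first family, or in $\mathcal D_p$ in the second. Each is revealed with probability at most $1/16$. All values of $z$ consistent with the data have the same likelihood. So, given the data, an unrevealed $z_i$ is uniform on at least $K/2$ values.

Let $S$ be the set of points of $\Omega$ at which $\widehat f$ predicts the planted points' label with probability at least $1/2$. If $M(\widehat f)\le\tau/4$, then $S$ contains at least $d/2$ planted points, and

$$|S|\le d+\tau d/(2D)\le dK/32.$$

On the other hand,

$$\mathbb E\Big[\#\{\text{planted points in }S\}\ \mathbb I(|S|\le dK/32)\Big]\le\frac d{16}+\frac{dK}{32}\cdot\frac2K=\frac d8.$$

By Markov's inequality, $M(\widehat f)\le\tau/4$ has probability at most $1/4$. Therefore $\mathcal E\ge\tau/4\ge cd/(\bar\pi n)$.

**Step 6: combining the cases.** Steps 1 and 3 give the first and last terms of Eq.(11).

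The summand $d/(\bar\pi n)$ follows from Step 5, except when $n_p\le n_u$ and $\pi>1/2$, where it follows from Step 3.

The summand $\sqrt{\vartheta d/n}/\bar\pi$ follows from Step 3 when $\pi>1/2$, and from Step 4 when $\pi\le1/2$ and $\vartheta\ge d/n$. When $\vartheta<d/n$, it is at most $d/(\bar\pi n)$. ∎

## B Limitations

The results are statistical. They concern exact empirical minimization, and we give no optimization guarantee or experiments. MC-PU needs the class prior and a valid modulus, and its output may randomize between two rules. The localized bounds require a symmetric loss.

The lower bounds hold at constant confidence and for worst-case classes. A logarithmic gap remains in Theorem 3.4 when $\pi\to0$, and when both $n_u<n_p$ and $\vartheta<\gamma$.
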